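# Self-Scaling Robust PCA: Linear Convergence of Soft-Thresholding with Spread Bases in Place of Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Robust PCA (LRPCA) provably recovers a $\mu$-incoherent rank-$r$ matrix with condition number $\kappa$ when the outlier fraction in each row and column is $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$. Its thresholds depend on the unknown matrix. The best known order for convex and thresholding methods is $1/(\mu r)$. We give a variant of LRPCA that computes row and column thresholds from the data and converges linearly whenever $\alpha<1/(100\tau r)$. The parameter $\tau$ depends only on which sets of rows and columns are linearly independent. One can always take $\tau=\mu$, and one can take $\tau=1$ for every matrix in general position, however coherent or ill-conditioned. The outliers may be adversarial, and their support is identified after finitely many iterations. The conditioning of the row and column bases enters the iteration count for a given accuracy only logarithmically. The order $1/(\tau r)$ is optimal. For $\alpha<1/(400\tau r)$, a randomized version costs $O(n\alpha^{-2}\log^2n)$ flops per iteration on $n\times n$ matrices.

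## 1 Introduction

Robust principal component analysis (RPCA) separates a data matrix

$$Y=X_\star+S_\star\in\mathbb R^{n_1\times n_2}$$

into a rank-$r$ component $X_\star$ and an outlier component $S_\star$, which occupies at most a fraction $\alpha$ of each row and column.

Cai, Liu and Yin [1] introduced LRPCA, which alternates soft-thresholding with scaled gradient steps and can be unfolded into a trainable network. Their main theorem assumes that $X_\star$ is $\mu$-incoherent and that $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$. If each threshold equals the current entrywise error and the step size is $\eta\in[\frac14,\frac89]$, it gives linear convergence at rate $1-0.6\eta$ with no false-positive outliers.

Incoherence is sensitive to units. Multiplying one row of $Y$ by a large number can push $\mu$ close to $n_1/r$, where even the condition $\alpha\lesssim1/(\mu r)$ admits no outlier. Yet the rescaled problem is equivalent to the original one. This raises two questions. *Can a thresholding iteration find suitable units from the corrupted data? What should replace incoherence if it can?* We answer both.

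**Related work.** The convex program

$$\min_{X,S}\ \|X\|_*+\lambda\|S\|_1\quad\text{subject to}\quad X+S=Y\tag{1}$$

of [2, 3] tolerates adversarial outliers up to $\alpha\lesssim1/(\mu r)$ [4]. AltProj [5] attains $\alpha\le1/(512\mu r)$ using decreasing hard thresholds. The guarantees for factorized gradient methods [6, 7] lose further factors of $r$ and $\kappa$. Geometrically decreasing soft thresholds were analyzed for tensor RPCA in [8]. Recent work [9] proves local linear convergence of an $\ell_0$ alternating scheme under a contraction condition. Robust CUR methods [10, 11] save time by sampling rows and columns, and we borrow this device. The guarantee in [11] assumes incoherence.

Several works address coherent matrices. Suitable row and column weights help matrix completion [12]. Wang, Zhang and Zhang [13] compute such weights from estimated leverage scores and apply them to RPCA experimentally. Theirs is the closest algorithmic idea to ours. R2PCA [14] handles matrices in general position without incoherence, but it searches for uncorrupted $(r+1)\times(r+1)$ blocks. At outlier density of order $1/r$, such blocks can be exponentially rare in $r$.

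The existence of weights that flatten leverage scores goes back to Barthe [15] and Forster [16]; see also [17, 18]. Lemma 11 is a quantitative version, proved with their log-determinant method. Our weight update uses ridge leverage scores [19] and resembles Tyler's iteration [20]. Distributions over bases with small marginals also appear in recent work on matrix completion [21].

**Contribution.** We propose Self-Scaling LRPCA (SLRPCA) and analyze it for $\tau$-spread matrices (Assumption 1).

1. SLRPCA converges linearly for $\alpha<1/(100\tau r)$ and eventually finds the exact outlier support (Theorem 1). For matrices in general position the condition is $\alpha<1/(100r)$, which removes $\mu$ from the order in [4, 5]. The method uses no oracle threshold, no rank input and no SVD.
2. For $\alpha<1/(400\tau r)$, it suffices with high probability to read $O(\alpha^{-1}\log n)$ uniformly sampled rows and columns (Theorem 2). Both versions are stable under bounded noise, with an amplification factor that depends on $X_\star$ and $\alpha$ (Theorem 3).
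3. The tolerance is optimal over $\tau$-spread matrices up to a factor of 25. It also covers an instance with a single outlier on which both (1) and LRPCA with its prescribed thresholds fail (Proposition 5).

**Notation.** Let $n=\max\{n_1,n_2\}$. We write $M_{I,J}$ for a submatrix, $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|M\|_\infty$ for the largest entry magnitude, and $\mathrm{Id}$ for the identity. Vector inequalities are entrywise. The matrix $X_\star$, with compact SVD $U\Sigma V^\top$, is *$\mu$-incoherent* if all rows satisfy $\|U_{i,:}\|_2^2\le\mu r/n_1$ and $\|V_{j,:}\|_2^2\le\mu r/n_2$. Soft-thresholding with a matrix of thresholds is

$$[\mathcal S_T(M)]_{ij}=\operatorname{sign}(M_{ij})\max\{|M_{ij}|-T_{ij},0\}.$$

Finally, $\mathcal Q_s(x)$ is the $(\lfloor s\rfloor+1)$-th largest magnitude in a vector $x$. Thus $\mathcal Q_s(x)\le t$ exactly when at most $s$ entries exceed $t$ in magnitude.

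## 2 Proposed method

SLRPCA maintains a decreasing level $\zeta_k$, row gains $g^k$ and column gains $h^k$. It fits the low-rank component from a set $I$ of rows and a set $J$ of columns, which may be all of them. The input $s_1$ bounds the number of outliers of each column within $I$. Likewise, $s_2$ bounds the number of outliers of each row within $J$.

---

**Algorithm 1** Self-Scaling LRPCA (SLRPCA)

**Input:** $Y$; index sets $I,J$; budgets $0<s_1<|I|$ and $0<s_2<|J|$; a parameter $\gamma\in(0,\frac1{10})$.

**Initialization:** $X_0=0$, $g^0=\mathbf 1$, $h^0=\mathbf 1$, and $\zeta_0$ from (2).

**For** $k=0,1,2,\dots$, with $G=\operatorname{diag}(g^k)$ and $H=\operatorname{diag}(h^k)$:

1. $S_{k+1}=\mathcal S_{\zeta_kg^k(h^k)^\top}(Y-X_k)$.
2. $Z=G^{-1}(Y-S_{k+1})H^{-1}$, $\quad W=Z_{I,J}$, $\quad\lambda=3\sqrt{s_1s_2}\,\zeta_k/\gamma$.
3. $L_{k+1}=GZ_{:,J}W^\top(WW^\top+\lambda^2\mathrm{Id})^{-1}$, $\quad R_{k+1}=HZ_{I,:}^\top$, $\quad X_{k+1}=L_{k+1}R_{k+1}^\top$.
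4. $p_i=\|Z_{i,J}(W^\top W+\lambda^2\mathrm{Id})^{-1/2}\|_2$, $\quad q_j=\|(WW^\top+\lambda^2\mathrm{Id})^{-1/2}Z_{I,j}\|_2$.
5. $\hat g_i=g_i^k\max\{1,\frac{3\sqrt{s_1}}{4\gamma}p_i\}$, $\quad\hat h_j=h_j^k\max\{1,\frac{3\sqrt{s_2}}{4\gamma}q_j\}$.
6. $\zeta_{k+1}=10\gamma\zeta_k$, $\quad D=(Y-X_{k+1})/\zeta_{k+1}$.
7. $g_i^{k+1}=\max\{\hat g_i,\mathcal Q_{s_2}((D_{ij}/\hat h_j)_{j\in J})\}$, $\quad h_j^{k+1}=\max\{\hat h_j,\mathcal Q_{s_1}((D_{ij}/\hat g_i)_{i\in I})\}$.

---

**Updating $S$.** Step 1 is the soft-thresholding of LRPCA, with the scalar threshold replaced by a rank-one matrix.

**Updating $X$.** The right factor consists of cleaned rows. Given this factor, $\tilde L=G^{-1}L_{k+1}$ minimizes

$$\tfrac12\|\tilde LW-Z_{:,J}\|_F^2+\tfrac{\lambda^2}2\|\tilde L\|_F^2.$$

Equivalently, it is one damped scaled gradient step of unit length, from any starting point. The damping takes over the role of the rank constraint.

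**Updating the gains.** Step 5 raises the gain of a row or column that the others predict poorly. Step 7 keeps the next outlier estimate within the budgets. Gains never decrease.

**Initialization.** We set

$$\delta=\min\Big\{\frac{s_1}{|I|},\frac{s_2}{|J|}\Big\},\qquad \zeta_0=\delta^{-1/2}\max\Big\{\max_i\mathcal Q_{s_2}(Y_{i,J}),\ \max_j\mathcal Q_{s_1}(Y_{I,j})\Big\}.\tag{2}$$

**Computational complexity.** The recursion needs only entries in the rows $I$ or the columns $J$. Other entries of $X_k$ and $S_k$ can be formed on demand. With Cholesky factorizations and linear-time selection, an iteration costs $O(n\max\{|I|,|J|\}^2)$ flops.

**Limitations.** With all rows and columns, an iteration costs $O(n^3)$, compared with $O(n^2r)$ for LRPCA. Scalability therefore relies on sampling. The factors have $|I|$ columns rather than $r$, and an upper bound on the outlier fraction is required. On coherent matrices, early iterations may produce false positives. Our analysis assumes exact arithmetic, and we report no experiments.

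### 2.1 Theoretical results

A *row basis* of $X_\star$ is a set of $r$ indices of linearly independent rows. Column bases are defined in the same way.

**Assumption 1 ($\tau$-spread low-rank component).** $X_\star$ has rank $r\ge1$. Some probability distribution on its row bases includes each row with probability at most $\tau r/n_1$. Some distribution on its column bases includes each column with probability at most $\tau r/n_2$.

**Assumption 2 ($\alpha$-sparse outlier component).** For some $\alpha>0$, $S_\star$ has at most $\alpha n_2$ nonzeros per row and at most $\alpha n_1$ per column.

Necessarily $\tau\ge1$. By Proposition 4, every $\mu$-incoherent matrix is $\mu$-spread. Every matrix in *general position*, meaning that any $r$ rows and any $r$ columns are independent, is $1$-spread.

Let $\chi\ge1$ be the largest Euclidean norm of a coefficient vector that expresses a row or column of $X_\star$ in a basis of positive probability. This quantity affects the prefactor below, but neither the tolerance nor the rate.

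**Theorem 1 (Guaranteed recovery).** *Suppose that Assumptions 1 and 2 hold with $\alpha<1/(100\tau r)$. Choose $\sqrt{\alpha\tau r}<\gamma<\frac1{10}$. Run SLRPCA on all rows and columns with $s_1=\alpha n_1$ and $s_2=\alpha n_2$. Put $\epsilon=\min\{1,\gamma^2/(\alpha\tau r)-1\}$.*

*(i) For every $k\ge0$,*

$$\|X_k-X_\star\|_\infty\le\Lambda\,(10\gamma)^k\,\frac{\|X_\star\|_\infty}{\sqrt\alpha},\qquad\text{where}\quad\log\Lambda=\frac3\epsilon\,\log n\,\log\frac{2n\chi^2}\epsilon.\tag{3}$$

*(ii) For all sufficiently large $k$, $\operatorname{supp}(S_k)=\operatorname{supp}(S_\star)$.*

*(iii) If $X_\star$ is also $\mu$-incoherent with $\alpha\mu r\le\gamma^2$, then $\Lambda$ can be replaced by $1$, and $\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star)$ for every $k\ge1$.*

**Theorem 2 (Sampled iterations).** *Suppose that Assumptions 1 and 2 hold and $2\sqrt{\alpha\tau r}<\gamma<\frac1{10}$. For $\ell=1,2$, let $m_\ell=\min\{n_\ell,9\alpha^{-1}\log n\}$ and $s_\ell=2\alpha m_\ell$. Put each row in $I$ with probability $m_1/n_1$ and each column in $J$ with probability $m_2/n_2$, independently of each other and of the data.*

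*With probability at least $1-6n^{-2}$, conclusions (i) and (ii) of Theorem 1 hold with $\epsilon=\min\{1,\gamma^2/(4\alpha\tau r)-1\}$, and each iteration costs $O(n\alpha^{-2}\log^2n)$ flops.*

**Theorem 3 (Stability).** *In the setting of Theorem 1, or of Theorem 2 with the same probability, let $Y=X_\star+S_\star+N$. Start from any positive $\zeta_0$ at least as large as (2). Then*

$$\|X_k-X_\star\|_\infty\le\Lambda\zeta_k\qquad\text{whenever}\quad\zeta_k\ge100\|N\|_\infty/\alpha.$$

The proofs are in Appendix A. The results improve on earlier guarantees in three ways.

1. **Tolerance.** In general position, $\alpha<1/(100r)$ suffices. The order in [4, 5] is smaller by the factor $\mu$, which can be close to $n/r$.
2. **Rate.** Under the hypotheses of [1], we may take $\tau=\mu$, $\alpha=10^{-4}/(\mu r)$ and $\gamma=0.011$. Then there are no false positives, and
$$\|X_k-X_\star\|_F\le100(\mu r)^{3/2}\kappa\,(0.11)^k\sigma_r(X_\star).$$
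The rate in [1] is at best $7/15$. Our larger prefactor costs $O(\log(2\mu r\kappa))$ iterations, which take the place of the spectral initialization.
3. **Cost.** Since $\alpha$ is only an upper bound, it can be set at order $1/(\tau r)$. A sampled iteration then costs $O(n\tau^2r^2\log^2n)$ flops. In general position this is of smaller order than $n^2r$ when $r\log^2n\ll n$.

**Technical innovation.** The analysis in [1] keeps every entrywise error below its threshold. For a coherent matrix, a few large entries of $X_\star$ can look like outliers until much smaller entries have been resolved. We therefore use a weaker invariant. If unknown scales $a,b$ make $X_\star$ sufficiently incoherent, we show that

$$|[X_k-X_\star]_{ij}|\le\zeta_k\min\{g_i^kb_j,\ a_ih_j^k\}.$$

Each of the two bounds pairs a computed gain with an unknown scale. Together they suffice to contract the error and to prove that the gains never exceed the scales.

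## 3 Parameter learning

SLRPCA can be unfolded in the same way as LRPCA, and the guarantee leaves room for training.

**Thresholds.** Theorem 10 in the appendix allows any $\zeta_0$ at least as large as (2), and any schedule tending to zero with

$$10\gamma\zeta_k\le\zeta_{k+1}\le\zeta_k.\tag{4}$$

Under the hypotheses of Theorem 1, every such schedule gives error at most $\Lambda\zeta_k$ and eventual support recovery. This includes freely trained early layers obeying (4), followed by a geometric tail as in [1].

**Initial units.** One may also learn positive diagonal matrices $D_1,D_2$ and run the method on $D_1YD_2$. Both assumptions are invariant under this change. A poor choice can therefore delay convergence, but it changes neither the tolerance nor the rate.

## 4 Examples and lower bounds

**Proposition 4 (Spread matrices).**

*(a) A $\mu$-incoherent matrix is $\mu$-spread.*

*(b) Multiplying rows and columns by nonzero numbers preserves Assumption 1.*

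*(c) A matrix in general position is $1$-spread.*

*(d) If every nonzero vector in the row space or column space has at least a fraction $\omega$ of nonzero entries, the matrix is $(1/\omega)$-spread.*

*Proof.* It suffices to treat rows.

(a) Give each $r$-set $\mathcal B$ probability $\det(U_{\mathcal B,:})^2$. By the Cauchy–Binet formula these numbers sum to one. The same formula shows that row $i$ is omitted with probability $\det(\mathrm{Id}-U_{i,:}^\top U_{i,:})=1-\|U_{i,:}\|_2^2$.

(b) The bases do not change.

(c) Choose a uniformly random cyclic interval of $r$ indices.

(d) Deleting fewer than $\omega n_1$ rows preserves the rank. Hence at least $\omega n_1/r$ disjoint bases can be extracted greedily. Choose one of them uniformly. ∎

**Proposition 5 (Lower bounds).**

*(a) For every $n>100$, Theorem 1 covers an $n\times n$ rank-one instance with one outlier on which (1) fails for every $\lambda\ge0$. On this instance, LRPCA with the thresholds of [1, Theorem 1] stalls for all step sizes.*

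*(b) Suppose that $\tau\ge1$ and $n/(\tau r)$ is a multiple of $4$. Then some $n\times n$ matrix has two decompositions satisfying Assumptions 1 and 2 with $\alpha=1/(4\tau r)$.*

*Proof.* (a) Let $x=(1,t,\dots,t)^\top$ with $t=1/(10\sqrt n)$. Set $X_\star=xx^\top$ and $S_\star=-e_1e_1^\top$. Then $\tau=r=1$ and $\alpha=1/n$. Moreover, $Y$ has rank at most two and $\|Y\|_F<0.15$. Thus $\|Y\|_*<1\le\|X_\star\|_*$, so $(Y,0)$ has a smaller objective in (1) than $(X_\star,S_\star)$.

LRPCA starts with threshold $\|X_\star\|_\infty=1$. It removes nothing and takes $X_0$ to be a best rank-one approximation of $Y$. Its next threshold is $\|X_0-X_\star\|_\infty>0.85$, while $\|Y-X_0\|_\infty<0.15$. Again nothing is removed. Both factor gradients vanish at a truncated SVD of $Y$, so the iterates never move.

(b) Let $\ell=n/(\tau r)$, and let $w\in\{\pm1\}^\ell$ have equally many entries of each sign. Pad $\mathrm{Id}_r\otimes\mathbf 1\mathbf 1^\top$ and $\mathrm{Id}_r\otimes ww^\top$ with zeros to obtain $n\times n$ matrices $X$ and $X'$. Each has $\ell$ disjoint row bases and $\ell$ disjoint column bases, so each is $\tau$-spread.

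Their difference is supported on blocks of size $\ell/2\times\ell/2$ that share no row or column. Splitting each block as a checkerboard gives $X-X'=S'-S$, where $S$ and $S'$ have at most $\ell/4$ nonzeros per row and column. ∎

## 5 Conclusion

Letting the thresholds adapt to rows and columns replaces incoherence by a condition on linear independence alone. For $\tau$-spread matrices, the resulting iteration converges linearly at the optimal order $1/(\tau r)$ of adversarial corruption. We have not determined the best constant. We also leave open whether a deterministic iteration of cost $O(n^2r)$ can achieve the same guarantee.

## A Proofs

### A.1 Setting

Call a matrix *sparse* if each column has at most $s_1$ nonzeros in the rows $I$ and each row has at most $s_2$ nonzeros in the columns $J$. In A.1–A.3 we assume that

- $Y=X_\star+S_\star+N$, with $X_\star\ne0$ and $S_\star$ sparse;
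- $\zeta_0>0$ is at least as large as (2);
- the schedule satisfies (4).

For vectors $a\ge\mathbf 1$ and $b\ge\mathbf 1$, write $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$. Call $(a,b)$ *$\theta$-admissible* if, for every $i$ and every $j$, there are $u\in\mathbb R^I$ and $v\in\mathbb R^J$ such that

$$[A^{-1}X_\star]_{i,:}=u^\top[A^{-1}X_\star]_{I,:},\qquad\|u\|_2\le\theta/\sqrt{s_1},$$

$$[X_\star B^{-1}]_{:,j}=[X_\star B^{-1}]_{:,J}\,v,\qquad\|v\|_2\le\theta/\sqrt{s_2}.$$

We track three conditions:

$$\|N\|_\infty\le\delta\zeta_k/100,\tag{$\mathrm N_k$}$$

$$g^k\le a,\qquad h^k\le b,\tag{$\mathrm G_k$}$$

$$|[X_k-X_\star]_{ij}|\le0.97\,\zeta_k\min\{g_i^kb_j,\ a_ih_j^k\}\quad\text{for all }i,j.\tag{$\mathrm E_k$}$$

Three facts follow directly from the algorithm.

*Every $S_k$ is sparse.* For $S_1$, this follows from (2) and $\delta<1$. For later iterates, it follows from Step 7, because $g^{k+1}\ge\hat g$ and $h^{k+1}\ge\hat h$.

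*Rows and columns play symmetric roles.* Indeed,
$$W^\top(WW^\top+\lambda^2\mathrm{Id})^{-1}=(W^\top W+\lambda^2\mathrm{Id})^{-1}W^\top.$$
We therefore prove only one of each pair of transposed statements.

*The scores are ridge regression values.* Completing the square gives

$$p_i^2=\min_{c\in\mathbb R^I}\ \Big\{\|c\|_2^2+\lambda^{-2}\|Z_{i,J}-c^\top W\|_2^2\Big\}.\tag{5}$$

The minimizer is $c^\top=Z_{i,J}W^\top(WW^\top+\lambda^2\mathrm{Id})^{-1}$. It satisfies $[X_{k+1}]_{ij}=g_i^kh_j^k\,c^\top Z_{I,j}$.

### A.2 Initialization and one iteration

**Lemma 6 (Initialization).** *If $(a,b)$ is $\frac43\gamma$-admissible and $(\mathrm N_0)$ holds, then $(\mathrm E_0)$ holds. If also $N=0$, the value in (2) lies in $(0,\|X_\star\|_\infty/\sqrt\delta\,]$.*

*Proof.* Let $x$ be row $i$ of $X_\star B^{-1}$. All but at most $2s_2$ indices $j\in J$ satisfy both $[S_\star]_{ij}=0$ and $|Y_{ij}|\le\sqrt\delta\,\zeta_0$. For these indices, $|x_j|\le1.01\sqrt\delta\,\zeta_0$. Admissibility and $\delta|J|\le s_2$ give

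$$\|x\|_\infty\le\frac{4\gamma}{3\sqrt{s_2}}\|x_J\|_2\le\frac2{15}\big(1.01\,\zeta_0+\sqrt2\,\|x\|_\infty\big).$$

Hence $|[X_\star]_{ij}|\le0.17\,\zeta_0b_j$. Symmetry gives the bound with $a_i$, which proves $(\mathrm E_0)$.

If $N=0$, the same computation applies to the value in (2). That value is therefore positive, since $X_\star\neq0$. Each quantile in (2) is at most $\|X_\star\|_\infty$ because $S_\star$ is sparse. ∎

**Lemma 7 (Error after thresholding).** *Assume $(\mathrm N_k)$, $(\mathrm G_k)$ and $(\mathrm E_k)$. Put*

$$E=Y-S_{k+1}-X_\star,\qquad F=\zeta_k^{-1}G^{-1}EB^{-1},\qquad F'=\zeta_k^{-1}A^{-1}EH^{-1}.$$

*Then, for all $i$ and $j$,*

$$\|F_{I,j}\|_2\le2.25\sqrt{s_1},\qquad\|F_{i,J}\|_2\le2.25\sqrt{s_2},\qquad\|F_{I,J}\|_2\le3.01\sqrt{s_1s_2}.$$

*The same bounds hold for $F'$.*

*Proof.* Let $\Delta=X_\star-X_k$ and $\beta_{ij}=\zeta_k\min\{g_i^kb_j,a_ih_j^k\}$. Then

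$$|\Delta_{ij}|\le\beta_{ij},\qquad\zeta_k\le\zeta_kg_i^kh_j^k\le\beta_{ij}.$$

The number $E_{ij}+\Delta_{ij}$ is $[Y-X_k]_{ij}$ clipped to magnitude $\zeta_kg_i^kh_j^k$. There are three cases.

- On $\operatorname{supp}(S_\star)$, the triangle inequality gives $|E_{ij}|\le2\beta_{ij}$.
- On $\operatorname{supp}(S_{k+1})\setminus\operatorname{supp}(S_\star)$, the clipped value lies between $0$ and $\Delta_{ij}+N_{ij}$. So $E_{ij}$ lies between $-\Delta_{ij}$ and $N_{ij}$, and $|E_{ij}|\le\beta_{ij}$.
- Elsewhere $E_{ij}=N_{ij}$, so $|E_{ij}|\le\delta\beta_{ij}/100$.

In these cases, the entries of $F$ and $F'$ are bounded in magnitude by $2$, $1$ and $\delta/100$, respectively. Both supports are sparse, and $\delta|I|\le s_1$. A column restricted to $I$ therefore has Euclidean norm at most $(\sqrt5+0.01)\sqrt{s_1}$ and absolute sum at most $3.01s_1$. Rows are analogous.

Finally, the spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. ∎

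**Lemma 8 (Contraction).** *Assume $(\mathrm N_k)$, $(\mathrm G_k)$ and $(\mathrm E_k)$ for a $\frac43\gamma$-admissible pair. Then*

$$|[X_{k+1}-X_\star]_{ij}|\le0.97\,\zeta_{k+1}\min\{\hat g_ib_j,\ a_i\hat h_j\}\quad\text{for all }i,j.\tag{6}$$

*In particular, $(\mathrm E_{k+1})$ holds.*

*Proof.* Fix $i$ and $j$. Let $c$ minimize (5), and let $v$ be an admissible coefficient vector for column $j$. Put $\bar X=G^{-1}X_\star B^{-1}$. Then

$$ZHB^{-1}=\bar X+\zeta_kF,\qquad\bar X_{:,j}=\bar X_{:,J}v.$$

Consequently,

$$\begin{aligned}
\frac{[X_{k+1}-X_\star]_{ij}}{g_i^kb_j}
&=c^\top(\bar X+\zeta_kF)_{I,j}-\bar X_{ij}\\
&=(c^\top\bar X_{I,J}-\bar X_{i,J})v+\zeta_kc^\top F_{I,j}\\
&=(c^\top W-Z_{i,J})[HB^{-1}]_{J,J}\,v+\zeta_kc^\top(F_{I,j}-F_{I,J}v)+\zeta_kF_{i,J}v.
\end{aligned}$$

By $(\mathrm G_k)$ we have $\|HB^{-1}\|_2\le1$. Also,

$$\|v\|_2\le\frac{4\gamma}{3\sqrt{s_2}}=\frac{4\sqrt{s_1}\,\zeta_k}\lambda.$$

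Lemma 7 and $\gamma<\frac1{10}$ give $\|F_{I,j}-F_{I,J}v\|_2\le3\sqrt{s_1}$ and $|F_{i,J}v|\le3\gamma$. By Cauchy–Schwarz and (5),

$$\begin{aligned}
\frac{|[X_{k+1}-X_\star]_{ij}|}{g_i^kb_j}
&\le\zeta_k\sqrt{s_1}\Big(\frac4\lambda\|c^\top W-Z_{i,J}\|_2+3\|c\|_2\Big)+3\gamma\zeta_k\\
&\le\zeta_k\big(5\sqrt{s_1}\,p_i+3\gamma\big).
\end{aligned}$$

By Step 5, the last expression is at most $(\frac{20}3+3)\gamma\zeta_k\,\hat g_i/g_i^k$. By (4), this is at most $0.97\,\zeta_{k+1}\hat g_i/g_i^k$. The other half of (6) follows by symmetry. ∎

**Lemma 9 (The gains do not overshoot).** *Assume $(\mathrm N_{k+1})$, $(\mathrm G_k)$ and $(\mathrm E_k)$ for a $\gamma$-admissible pair. Then $(\mathrm G_{k+1})$ holds.*

*Proof.* Condition $(\mathrm N_{k+1})$ implies $(\mathrm N_k)$, so Lemmas 7 and 8 apply. Fix $i$, and let $u$ be an admissible coefficient vector for row $i$. In (5), use the test vector

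$$c_l=\frac{a_i}{g_i^k}\cdot\frac{g_l^k}{a_l}\,u_l,\qquad l\in I.$$

By $(\mathrm G_k)$, we have $\|c\|_2\le(a_i/g_i^k)\,\gamma/\sqrt{s_1}$. The contribution of $X_\star$ to the residual cancels, leaving

$$Z_{i,J}-c^\top W=\frac{a_i}{g_i^k}\,\zeta_k\big(F'_{i,J}-u^\top F'_{I,J}\big).$$

By Lemma 7, the vector in parentheses has norm at most $(2.25+3.01\gamma)\sqrt{s_2}\le\sqrt{7s_2}$. Since $\lambda^2=9s_1s_2\zeta_k^2/\gamma^2$,

$$p_i^2\le\Big(\frac{a_i}{g_i^k}\Big)^2\frac{\gamma^2}{s_1}\Big(1+\frac79\Big)=\Big(\frac{a_i}{g_i^k}\cdot\frac{4\gamma}{3\sqrt{s_1}}\Big)^2.$$

Hence $\hat g_i\le a_i$.

If $[S_\star]_{ij}=0$, then (6) and $(\mathrm N_{k+1})$ give $|D_{ij}|\le0.97a_i\hat h_j+0.01\le a_i\hat h_j$. This covers all but at most $s_2$ indices $j\in J$. The quantile in Step 7 is therefore at most $a_i$, and so $g_i^{k+1}\le a_i$. Columns are symmetric. ∎

### A.3 Convergence and support recovery

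**Theorem 10.** *Let $(a,b)$ be any $\gamma$-admissible pair. Whenever $(\mathrm N_k)$ holds, so do $(\mathrm G_k)$ and $(\mathrm E_k)$. In particular,*

$$|[X_k-X_\star]_{ij}|\le\zeta_ka_ib_j\quad\text{for all }i,j.$$

*If $N=0$ and $\zeta_k\to0$, then $\operatorname{supp}(S_k)=\operatorname{supp}(S_\star)$ for all sufficiently large $k$.*

*Proof.* Condition $(\mathrm N_k)$ implies $(\mathrm N_t)$ for all $t\le k$, and $(\mathrm G_0)$ is immediate. The first claim follows by induction from Lemmas 6, 8 and 9.

Now let $N=0$ and $\zeta_k\to0$. The gains are nondecreasing and bounded, so they have limits $g^\infty$ and $h^\infty$. We claim that $(g^\infty,h^\infty)$ is $\frac43\gamma$-admissible.

We have $X_k\to X_\star$, and all thresholds tend to zero. Hence $Y-S_{k+1}\to X_\star$, and the matrices $Z$ converge to

$$Z^\infty=\operatorname{diag}(g^\infty)^{-1}X_\star\operatorname{diag}(h^\infty)^{-1}.$$

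Fix $i$. At iteration $k$, Steps 5 and 7 give

$$p_i\le\frac{4\gamma}{3\sqrt{s_1}}\cdot\frac{g_i^{k+1}}{g_i^k},$$

and the last ratio tends to one. The minimizers in (5) satisfy $\|c\|_2\le p_i$ and $\|Z_{i,J}-c^\top W\|_2\le\lambda p_i\to0$. They therefore have a limit point $u$ with

$$\|u\|_2\le\frac{4\gamma}{3\sqrt{s_1}},\qquad Z^\infty_{i,J}=u^\top Z^\infty_{I,J}.$$

Admissibility of $(a,b)$ implies that the columns in $J$ span all columns. Thus $Z^\infty_{i,:}=u^\top Z^\infty_{I,:}$. Together with the transposed argument, this proves the claim.

The pair $(g^\infty,h^\infty)$ satisfies $(\mathrm G_k)$ for every $k$. Applying Lemmas 6 and 8 to this pair gives

$$|[X_k-X_\star]_{ij}|\le0.97\,\zeta_kg_i^kh_j^\infty\quad\text{for all }k,i,j.$$

For large $k$, we have $0.97h^\infty\le h^k$. Every residual outside $\operatorname{supp}(S_\star)$ is then at most its threshold, so $\operatorname{supp}(S_{k+1})\subseteq\operatorname{supp}(S_\star)$. The reverse inclusion holds for large $k$ because $S_{k+1}\to S_\star$. ∎

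### A.4 Existence of the scales

**Lemma 11.** *Let $X_\star$ be $\tau$-spread, let $0<\epsilon\le1$, and let $\bar\mu\ge(1+\epsilon)\tau$. There are $a,b\ge\mathbf 1$ such that $A^{-1}X_\star B^{-1}$ is $\bar\mu$-incoherent and $\|a\|_\infty\|b\|_\infty\le\Lambda$, with $\Lambda$ as in (3).*

*Proof.* Column scaling does not change the column space, so $a$ and $b$ can be constructed separately. Let $x_i^\top$ be the rows of $U$. Put $\rho=\tau r/n_1$ and $\bar\rho=\bar\mu r/n_1$.

*Existence.* For $w\in(0,1]^{n_1}$, define

$$M(w)=\sum_iw_ix_ix_i^\top,\qquad f(w)=\log\det M(w)-\bar\rho\sum_i\log w_i.$$

Every row basis $\mathcal B$ satisfies $\det M(w)\ge\det(U_{\mathcal B,:})^2\prod_{i\in\mathcal B}w_i$. Take logarithms and average over the distribution in Assumption 1. Since $\log w_i\le0$,

$$f(w)\ge\mathbb E\log\det(U_{\mathcal B,:})^2+(\bar\rho-\rho)\sum_i\log(1/w_i).$$

Thus $f$ attains its minimum at some $w$. Set $a_i=w_i^{-1/2}$ and $y_i=\sqrt{w_i}\,M(w)^{-1/2}x_i$. Then $\sum_iy_iy_i^\top=\mathrm{Id}$, and the $y_i^\top$ are the rows of an orthonormal basis of the column space of $A^{-1}X_\star$.

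We have $w_i\,\partial f/\partial w_i=\|y_i\|_2^2-\bar\rho$. Optimality therefore gives

$$\|y_i\|_2^2\le\bar\rho,\qquad\text{with equality if }w_i<1.\tag{7}$$

This is the required incoherence bound.

*Size.* Let $\Gamma=2n\chi^2/\epsilon$ and $\mathcal A_t=\{i:w_i\le w_{\min}\Gamma^t\}$, where $w_{\min}=\min_i w_i$. Let $T\ge0$ be the least integer with $w_{\min}\Gamma^T\ge1$.

Fix $0\le t<T$ and a basis $\mathcal B$ of positive probability. For each $i\in\mathcal A_t$, we can write

$$y_i=\sum_{l\in\mathcal B}c_l\sqrt{w_i/w_l}\;y_l,\qquad\|c\|_2\le\chi.$$

If $l\notin\mathcal A_{t+1}$, then $w_i/w_l\le1/\Gamma$. Any matrix whose columns are a subfamily of the $y_l$ has spectral norm at most one. So $y_i$ lies within distance $\chi/\sqrt\Gamma$ of the span of $\{y_l:l\in\mathcal B\cap\mathcal A_{t+1}\}$.

Let $\Pi$ be the orthogonal projector onto this span. Since $\sum_i\|\Pi y_i\|_2^2=\operatorname{tr}\Pi$, equation (7) yields

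$$\bar\rho\,|\mathcal A_t|=\sum_{i\in\mathcal A_t}\|y_i\|_2^2\le|\mathcal B\cap\mathcal A_{t+1}|+\frac{\chi^2}\Gamma|\mathcal A_t|.$$

The first term on the right has expectation at most $\rho|\mathcal A_{t+1}|$. Also, $\bar\rho\ge(1+\epsilon)\rho$ and $\chi^2/\Gamma=\epsilon/(2n)\le\epsilon\rho/2$. Hence

$$|\mathcal A_{t+1}|\ge(1+\epsilon/2)|\mathcal A_t|.$$

As $\mathcal A_0$ is nonempty, $n\ge(1+\epsilon/2)^T\ge e^{\epsilon T/3}$. Therefore $\|a\|_\infty\le\Gamma^{T/2}\le\sqrt\Lambda$. The same argument gives $b$. ∎

### A.5 Proofs of the main theorems

**Proof of Theorem 1.** Here $S_\star$ is sparse and $\delta=\alpha$. Apply Lemma 11 with $\bar\mu=\gamma^2/(\alpha r)$. Let $\bar U$ be an orthonormal basis of the column space of $A^{-1}X_\star$. The vector $u=\bar U\bar U_{i,:}^\top$ expresses row $i$ of $A^{-1}X_\star$ in terms of all its rows, and

$$\|u\|_2^2=\|\bar U_{i,:}\|_2^2\le\bar\mu r/n_1=\gamma^2/s_1.$$

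Columns are analogous, so $(a,b)$ is $\gamma$-admissible. Lemma 6 gives $0<\zeta_0\le\|X_\star\|_\infty/\sqrt\alpha$. Theorem 10 now gives (i) and (ii).

Under the hypothesis of (iii), the same argument shows that $(\mathbf 1,\mathbf 1)$ is $\gamma$-admissible. By Theorem 10, all gains remain equal to one and $\|X_k-X_\star\|_\infty\le\zeta_k$. Step 1 therefore creates no false positive. ∎

**Proof of Theorem 2.** We use two standard tail bounds.

- A sum of independent Bernoulli variables with mean at most $x$ exceeds $2x$ with probability at most $e^{-x/3}$.
- Consider independent positive semidefinite $r\times r$ matrices of norm at most $\bar\rho$ whose sum has expectation $\pi\,\mathrm{Id}$. The least eigenvalue of the sum is below $\pi/2$ with probability at most $re^{-\pi/(8\bar\rho)}$ [22, Theorem 1.1].

Apply Lemma 11 with $\bar\mu=\gamma^2/(4\alpha r)$, and define $\bar U$ as above. Its squared row norms are at most $\bar\rho=\gamma^2/(4\alpha n_1)$. With $\pi=m_1/n_1$, consider the events

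1. $|I|\le2m_1$;
2. every column of $S_\star$ has at most $s_1=2\alpha m_1$ nonzeros in $I$;
3. $\bar U_{I,:}^\top\bar U_{I,:}\succeq(\pi/2)\,\mathrm{Id}$.

If $m_1=n_1$, all three hold. Otherwise $\alpha m_1=9\log n$, and their failure probabilities are at most $e^{-m_1/3}$, $n_2e^{-\alpha m_1/3}$ and $re^{-\alpha m_1/(2\gamma^2)}$, respectively. Each is at most $n^{-2}$. So these events and their three column analogues all hold with probability at least $1-6n^{-2}$.

Assume that they hold. Taking the trace in the third event gives $|I|\ge\pi/(2\bar\rho)=s_1/\gamma^2>s_1$. Likewise $|J|>s_2$, so the inputs are valid. The vector $u^\top=\bar U_{i,:}\bar U_{I,:}^\dagger$ expresses row $i$ of $A^{-1}X_\star$ in terms of its rows in $I$, and

$$\|u\|_2^2\le2\bar\rho/\pi=\gamma^2/s_1.$$

Columns are analogous. Thus $(a,b)$ is $\gamma$-admissible, $S_\star$ is sparse, and $\delta\ge\alpha$. Lemma 6 and Theorem 10 give both conclusions. The cost bound follows from $|I|,|J|\le18\alpha^{-1}\log n$. ∎

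**Proof of Theorem 3.** The admissible pairs and sampling events in the two preceding proofs do not depend on $N$. In both cases $\delta\ge\alpha$, so $\zeta_k\ge100\|N\|_\infty/\alpha$ implies $(\mathrm N_k)$. Theorem 10 and $\|a\|_\infty\|b\|_\infty\le\Lambda$ complete the proof. ∎
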